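# Bandit Clustering Beyond the Characteristic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit Clustering (BC) algorithms are proved optimal by comparing their expected stopping time with $T^*(\theta)\log(1/\delta)$, where $\delta$ is a nominal bound on the error. In experiments they are also compared at equal *actual* error probability $P_e$. We determine exactly which slopes $\mathbb E[\tau]/\log(1/P_e)$ one algorithm can achieve across all instances. The result covers vector-parametric arms and general identification tasks. The characteristic time $T^*$ turns out never to be the limit: a single algorithm beats it by a fixed factor at every instance simultaneously. For $M$ Gaussian arms the factor is at least $\max\{8/(1+\sqrt M),\,(1+1/\sqrt M)^2\}$. Near generic ties the optimal factor is exactly $4$, and asymptotically optimal fixed-confidence algorithms obtain none of this gain. For single linkage clustering, the best uniform factor tends to one polynomially in $M$. Yet the gain can be of order $M$ when the arms in each cluster are identical, at an arbitrarily small loss elsewhere.

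## I. Introduction

In data sequence clustering, $M$ sources (arms) must be grouped according to their unknown distributions. The sample size may be fixed, or a stopping rule may choose it. In Bandit Clustering (BC), the learner also chooses which arm to observe. The works [3], [4] assume that the arms in a cluster are identical. Chandran, Reddy and Bhashyam [1], [2] drop this assumption and define the clusters by single linkage (SLINK) on the parameters. Their algorithm EBC is designed to meet the bound $T^*(\theta)\log(1/\delta)$ of Garivier and Kaufmann [6] for vector-parametric arms. Optimal rates in terms of $\delta$ are now known in very general models [8].

Two measures of performance are in use. The theory above concerns $\delta$, which bounds the error at the worst instance. The real-data experiments in [1, Figs. 4, 5] instead plot the stopping time against $\log(1/P_e)$, where $P_e$ is the error at the instance at hand. The slope of this curve also defines exponential consistency in sequential clustering [5] and outlier testing [19]. Its reciprocal is the analogue of Burnashev's reliability function [10]. An asymptotically optimal algorithm has slope at most $T^*$. We ask how small the slope can be.

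For two known Gaussian hypotheses, Wald's test needs four times fewer samples than a fixed-size test [9]. Finitely many known hypotheses with a choice of experiments are treated in [12]. With unknown distributions and no choice of arm, related exponents are studied in [11], [13]. For bandits with unknown means, the known results suggest that Wald's gain is lost. The fixed-budget and fixed-confidence complexities of two Gaussian arms coincide [7]. For Gaussian arms, $T^*$ is also the slope of the best static allocation chosen with knowledge of $\theta$, and fixed-budget algorithms cannot in general match it [14], [15].

Our contributions are as follows. 1) We characterize all achievable slope functions (Theorems 1 and 2). 2) We give one algorithm whose slope is below $T^*$ by a fixed factor at every instance (Theorem 3). 3) We show that the optimal gain near generic ties is $4$, and that every asymptotically optimal fixed-confidence algorithm is dominated there at no loss elsewhere (Theorem 4). 4) We show that for SLINK no uniform gain exceeds $1+O(M^{-1/3})$ (Theorem 5). 5) We show that the identical-arms assumption of [3] can be exploited without being assumed (Theorem 6).

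All results are asymptotic, and we make no claim about run time. The proofs are in the technical appendix.

## II. Problem Setup

Arm $m\in[M]$, $M\ge2$, produces i.i.d. samples from $P_m(\cdot\mid\theta_m)$. The parameter $\theta_m$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Let $D_m(x,y)$ be the KL divergence from $P_m(\cdot\mid x)$ to $P_m(\cdot\mid y)$. We assume the following.

1. $D_m$ is finite and continuous on $\Theta^2$, and positive off the diagonal.
2. $D_m(x,\cdot)$ is convex.
3. For each $z\in\Theta$ there is a positive definite $I_m(z)$ such that $D_m(x,y)\sim\frac12(x-y)^\top I_m(z)(x-y)$ as $x,y\to z$.

Assumption 2 follows from the concavity of the log-likelihood assumed in [1]. Assumption 3 is the usual Fisher expansion. By compactness, there are $\gamma>0$ and $\Gamma\ge1$ with
$$\gamma\|x-y\|^2\le D_m(x,y)\le\Gamma\gamma\|x-y\|^2 .$$
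By *Gaussian arms* we mean that $\theta_m$ is the mean and the covariance is known.

A *task* is a locally constant, nonconstant map $\mathcal C$ from a dense, relatively open set $\mathcal X\subset\Theta^M$ to a finite set of answers. Points outside $\mathcal X$ are *ties*. Put $\mathrm{Alt}(\theta)=\{\lambda\in\mathcal X:\mathcal C(\lambda)\ne\mathcal C(\theta)\}$.

Our main example is SLINK with $2\le K<M$ clusters. For a partition, let $d_{\rm INTRA}$ be the longest edge in the minimum spanning trees of the clusters, and let $d_{\rm INTER}$ be the least distance between two clusters. Then $\mathcal C(\theta)$ is the $K$-partition with $d_{\rm INTRA}<d_{\rm INTER}$, and $\mathcal X$ is the set where it exists. Best arm identification and thresholding are also tasks.

For $n\in\mathbb R_+^M$, write $|n|=\sum_m n_m$ and $n\cdot\mathbf D(\lambda,\theta)=\sum_m n_mD_m(\lambda_m,\theta_m)$. Call $N\in\mathbb R^M_+$ a *certificate* for $\theta$ if $N\cdot\mathbf D(\theta,\lambda)\ge1$ for all $\lambda\in\mathrm{Alt}(\theta)$. The characteristic time is
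$$T^*(\theta)=\min\{|N|:N\text{ is a certificate for }\theta\},$$
which is the usual max-min formula of [1], [6] after normalization. Let $U(\theta)$ be the least $u$ such that $u\mathbf 1$ is a certificate. Then $MU$ is the characteristic time of round-robin sampling, and $U\le\max_mN_m$ for every certificate $N$. Both $T^*$ and $U$ are positive and continuous on $\mathcal X$.

**Definition 1.** An *algorithm* is a sequence $\pi=(\pi_k)$ of sampling, stopping and declaration rules. We require $1\le\mathbb E_\theta[\tau_k]<\infty$, and that the error probability $P_{e,k}(\theta)$ tends to $0$, for every $\theta\in\mathcal X$. Its *slope* is
$$S_\pi(\theta)=\limsup_{k\to\infty}\frac{\mathbb E_\theta[\tau_k]}{\log(1/P_{e,k}(\theta))}.$$

A rule is $\delta$-PC if it stops almost surely and errs with probability at most $\delta$ on every instance. We call $\pi$ *asymptotically optimal* if $\pi_k$ is $\delta_k$-PC with $\delta_k\to0$, and $\mathbb E_\theta[\tau_k]\sim T^*(\theta)\log(1/\delta_k)$ for all $\theta$.

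## III. Lower Bound

A *profile* is a function $\xi:\mathcal X\to(0,\infty)$. It prescribes the relative error exponent at each instance. Define
$$T_\xi(\lambda)=\inf\{|n|:\ n\cdot\mathbf D(\lambda,\theta)\ge\xi(\theta)\ \text{ for all }\theta\in\mathrm{Alt}(\lambda)\}.$$
The constant profile gives $T_1=T^*$. The map $\xi\mapsto T_\xi$ is monotone and homogeneous. If $T_\xi$ is finite everywhere, then $\xi$ is bounded, as one sees from two instances $\lambda$ with different answers.

**Theorem 1.** *If an algorithm satisfies $S_\pi\le s$ for some $s:\mathcal X\to(0,\infty)$, then there is a profile $\xi$ with $T_\xi\le s\,\xi$ on $\mathcal X$.*

We prove Theorem 1 with the change-of-measure inequality of [7]. When the budget is the same at all instances, it reduces to the converse in [14], [15].

## IV. Confirmatory Bandit Clustering (CBC) and Its Performance Analysis

CBC guesses the instance, tries to confirm the guess on fresh samples, and restarts on failure. This architecture is classical [16], [17]. The gains come from the choice of profile. We use the following tests.

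**Lemma 1.** *For each $\epsilon\in(0,1)$ there are $\eta>0$ and $N_0$ with the following property. For all $m$, $x\in\Theta$ and $N\ge N_0$, some test on $N$ samples of arm $m$ accepts with probability*

- *at least $1-\epsilon$ under every $y$ with $\|y-x\|\le\eta$;*
- *at most $\exp(-N(D_m(x,y)-\epsilon))$ under every $y\in\Theta$.*

We call this the $\epsilon$-test of $x$. Given $\xi$, let $n(\lambda)$ attain $T_\xi(\lambda)$. The accuracies $\epsilon,\epsilon'$, the finite grid $G\subset\mathcal X$ and the integers $\ell,L$ below depend on $k$. They are fixed in Appendix B.

**Algorithm 1: CBC.** Repeat the following epoch at most $L^2$ times. If no epoch stops, declare any answer.

1. **Guess.** Sample each arm $\ell$ times. Let $\lambda$ be the first point of $G$ whose $M$ coordinates all pass their $\epsilon'$-tests. If there is none, or if $|n(\lambda)|>\epsilon^{-1/2}$, end the epoch.
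2. **Sampling.** Draw $N_0+\lceil Ln_m(\lambda)\rceil$ fresh samples from each arm $m$.
3. **Stopping and declaration.** If every $\lambda_m$ passes its $\epsilon$-test on the fresh samples, stop and declare $\mathcal C(\lambda)$.

**Theorem 2.** *Let $T_\xi\le t$, where $t$ is finite and upper semicontinuous (u.s.c.). Then CBC has slope at most $t/\xi$. Consequently, a u.s.c. function $s:\mathcal X\to(0,\infty)$ bounds the slope of some algorithm if and only if $T_\xi\le s\,\xi$ for some profile $\xi$.*

The constant profile gives slope $T^*$. To do better, we let the exponent shrink near ties. This makes the closest alternatives cheaper to rule out. We must then show that distant alternatives do not cancel the saving. For $a\in(0,1)$, put
$$\kappa_a=\big(a^a(1-a)^{1-a}\big)^2\ \text{ for Gaussian arms},\qquad \kappa_a=(4\Gamma a^2)^a\ \text{ in general}.$$

**Lemma 2.** *If $N$ is a certificate for $\lambda$ and $\theta\in\mathrm{Alt}(\lambda)$, then*
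$$\sum_mN_m^{1-a}D_m(\lambda_m,\theta_m)\ge\frac1{\kappa_aU(\theta)^a}.$$

The proof uses the fact that certificates for different answers cannot both be consistent with one instance, as for certificates of total Boolean functions.

**Theorem 3.** *For every task and every $a\in(0,1)$, some algorithm satisfies*
$$S_\pi(\theta)\le\kappa_a\,U(\theta)^a\min_N\sum_mN_m^{1-a}\qquad\text{for all }\theta\in\mathcal X,\tag{1}$$
*where $N$ ranges over the certificates for $\theta$. For a suitable $a<1/2$, this gives $S_\pi\le T^*/c_M$ everywhere, with*
$$c_M=\Big(1+\frac1{\sqrt M}\Big)^2\ \text{ for Gaussian arms},\qquad c_M=\exp\Big(\frac1{e\sqrt{\Gamma M}}\Big)\ \text{ in general}.$$
*For Gaussian arms, $a=1/2$ gives $S_\pi\le\frac{1+\sqrt M}{8}\,T^*$ everywhere. It gives $S_\pi(\theta)\le T^*(\theta)/4$ whenever an optimal allocation is uniform on its support.*

For six Gaussian arms, as in the first experiment of [1], the gain is at least $2.3$ at every instance. The allocation in (1) is proportional to $(w^*_m)^{1-a}$ if one starts from the usual optimal proportions $w^*$.

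We next consider hard instances. An interior point $z$ of $\Theta^M$ is a *regular tie* if, near $z$, there is a $C^1$ function $F$ with these properties:

- $F(z)=0$ and $\nabla F(z)\neq0$;
- $\mathcal X$ coincides with $\{F\ne0\}$;
- $\mathcal C$ takes one value on $\{F>0\}$ and another on $\{F<0\}$.

For SLINK, this is the generic tie. The last merge performed and the first merge omitted have the same positive length, and no third pair of arms has that length. The function $F$ is the difference of the two lengths.

**Theorem 4.** *In the following, $z$ ranges over all regular ties.*

*(a) Every algorithm has $\limsup_{\theta\to z}S_\pi/T^*\ge1/4$. If $\pi$ is asymptotically optimal, or has a fixed budget, then $\liminf_{\theta\to z}S_\pi/T^*\ge1$.*

*(b) One algorithm satisfies both $S_\pi\le T^*/c_M$ on $\mathcal X$ and $\lim_{\theta\to z}S_\pi/T^*=1/4$.*

*(c) For every asymptotically optimal $\pi$, there is an algorithm $\pi'$ with $S_{\pi'}\le S_\pi$ on $\mathcal X$ and $\lim_{\theta\to z}S_{\pi'}/T^*=1/4$.*

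We prove (b) and (c) by making the profile proportional to $(T^*)^{-1/2}$ in a thin layer around the regular ties.

**Remark 1.** These results are consistent with the lower bound for $\delta$-PC algorithms, and CBC can itself be made $\delta_k$-PC. Take any $\delta$-PC family with expected stopping time $O(\log(1/\delta))$, such as that of [2] for Gaussian arms. In round $j$, run $\pi_k$ and then that family at level $2^{-j}/k$. Stop when the two agree. The error is at most $1/k$ on every instance. For large $k$, absolute continuity gives every answer of $\pi_k$ positive probability at every instance, so the procedure stops. At a fixed instance it uses $1+o(1)$ rounds and $O(\log k)=o(L)$ extra samples on average. The slope bounds are therefore unchanged.

## V. Single Linkage with Many Arms

In this section the task is SLINK, the arms are Gaussian with identity covariance, and $C$ denotes an absolute constant. We first show that the factor $4$ cannot be obtained uniformly.

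**Theorem 5.** *For every $d$ and every $2\le K\le\sqrt M$, every algorithm satisfies*
$$\sup_{\theta\in\mathcal X}\frac{S_\pi(\theta)}{T^*(\theta)}\ge1-CM^{-1/3}.$$

The best uniform gain thus lies between $1+2M^{-1/2}$ and $1+O(M^{-1/3})$. The proof uses single-arm alternatives, as in [18], and chains about $\sqrt M$ of them into a cycle.

The gain can be far larger on structured instances. Let $\mathcal S\subset\mathcal X$ be the set of instances with exactly $K$ distinct means. This is the model of [3]. For $\theta\in\mathcal S$, let $\Delta_m$ be the distance from $\theta_m$ to the nearest different mean, and put
$$H(\theta)=\sum_m\Delta_m^{-2}.$$
Even a $\delta$-PC algorithm that is promised $\theta\in\mathcal S$ needs $(2-o(1))H(\theta)\log(1/\delta)$ samples. Without the promise, $T^*(\theta)\ge 2M/(9K\min_m\Delta_m^2)$. Both facts are proved in Appendix F.

**Theorem 6.** *For every $\zeta\in(0,1]$, one algorithm satisfies*
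$$S_\pi\le(1+\zeta)\,T^*\ \text{ on }\mathcal X,\qquad S_\pi\le\frac{CK^4}{\zeta}\,H\ \text{ on }\mathcal S.$$

For example, take $K=3$, with two single arms at distance $R$ and all other arms at a common point at distance at least $R\sqrt M$ from both. Then $H\le3/R^2$, while $T^*\ge2M/(27R^2)$. In terms of $\delta$, allowing non-identical arms costs a factor of order $M$ on this instance. In terms of $P_e$, it costs only a constant.

## VI. Conclusion

We characterized the achievable trade-offs between expected stopping time and actual error probability in bandit identification. The characteristic time can be beaten at all instances at once. The optimal gain is $4$ near regular ties, and the gain can reach order $M$ for clusters of identical arms. We have not determined the exact exponent of the best uniform gain for SLINK, which lies between $1/3$ and $1/2$. Finite-sample versions of CBC also remain open.

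---

# Technical Appendix

We write $\|\mathbf D(\lambda,\theta)\|_\infty=\max_mD_m(\lambda_m,\theta_m)$. The vector of sample counts at the stopping time is $\mathbf N_k$.

## Appendix A. Proof of Theorem 1

Lemma 1 of [7] states that, for any event $\mathcal E$ determined at the stopping time,
$$\mathbb E_\lambda[\mathbf N_k]\cdot\mathbf D(\lambda,\theta)\ge\mathrm{kl}\big(\mathbb P_\lambda(\mathcal E),\mathbb P_\theta(\mathcal E)\big),$$
where $\mathrm{kl}$ is the binary divergence. Let $\theta\in\mathrm{Alt}(\lambda)$, and let $\mathcal E$ be the event that $\mathcal C(\lambda)$ is declared. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, the right side is at least $(1-o(1))\log(1/P_{e,k}(\theta))$. Hence, whenever $S_\pi(\theta)<\infty$,
$$\mathbb E_\theta[\tau_k]\le(S_\pi(\theta)+o(1))\ \mathbb E_\lambda[\mathbf N_k]\cdot\mathbf D(\lambda,\theta).\tag{2}$$

Thus $\mathbb E_\theta[\tau_k]/\mathbb E_\lambda[\tau_k]$ is bounded in $k$ for every pair with different answers. Passing through a third instance, it is bounded for every pair.

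Fix $\theta^0\in\mathcal X$ and a free ultrafilter on $\mathbb N$. Let $n(\theta)$ be the limit of $\mathbb E_\theta[\mathbf N_k]/\mathbb E_{\theta^0}[\tau_k]$ along it. This vector is finite and nonzero. Put $\xi(\theta)=|n(\theta)|/s(\theta)$. By (2), $n(\lambda)\cdot\mathbf D(\lambda,\theta)\ge\xi(\theta)$ for all $\theta\in\mathrm{Alt}(\lambda)$. Therefore $T_\xi(\lambda)\le|n(\lambda)|=s(\lambda)\xi(\lambda)$. ∎

## Appendix B. Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Fix $m$. For a finite measurable partition $\mathcal A$ of the sample space, let $p(x)$ be the vector of cell probabilities under $x$. It is continuous in $x$ by Pinsker's inequality. The function $\mathrm{KL}(p(x)\|p(y))$ is lower semicontinuous and increases under refinement. Its supremum over $\mathcal A$ is $D_m(x,y)$.

The open sets $\{(x,y):\mathrm{KL}(p(x)\|p(y))>D_m(x,y)-\epsilon/3\}$, one for each $\mathcal A$, therefore cover $\Theta^2$. By compactness and common refinement, one partition works for all $(x,y)$. Lower semicontinuity and compactness then give $\beta>0$ such that
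$$\|q-p(x)\|_\infty\le\beta\quad\Longrightarrow\quad\mathrm{KL}(q\|p(y))\ge D_m(x,y)-2\epsilon/3 .$$

The test accepts if the empirical cell frequencies are within $\beta$ of $p(x)$. By the method of types, it accepts under $y$ with probability at most $(N+1)^{|\mathcal A|}e^{-N(D_m(x,y)-2\epsilon/3)}$. This gives the second claim for large $N$. For the first, choose $\eta$ so that $\|y-x\|\le\eta$ implies $\|p(y)-p(x)\|_\infty\le\beta/2$, and apply Hoeffding's inequality. ∎

**Proof of Theorem 2.** For $k\ge2$, choose the parameters in the following order.

- Let $\epsilon=1/k$, and take $\eta\le\epsilon$ and $N_0$ from Lemma 1.
- Let $\epsilon'=\min\{\epsilon,\gamma\eta^2/2\}$, and take the corresponding $\eta'$ and $N_0'$.
- Choose a finite $G\subset\mathcal X$ such that every instance is within $\eta'$, on every arm, of some point of $G$.
- Choose $\ell\ge N_0'$ with $|G|e^{-\ell\epsilon'}\le\epsilon$, and let $L=k(\ell+N_0+1)$.

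Fix $\theta\in\mathcal X$. Some grid point passes Step 1 with probability at least $1-M\epsilon$. Call $\lambda$ *far* if $\|\lambda_m-\theta_m\|>\eta$ for some $m$. In that case $D_m(\lambda_m,\theta_m)\ge2\epsilon'$, so the probability that any far grid point passes is at most $\epsilon$.

For large $k$, a guess that is not far has $|n(\lambda)|\le t(\theta)+o(1)\le\sqrt k$, because $t$ is u.s.c. It passes Step 3 with probability at least $1-M\epsilon$. So an epoch stops with probability $1-o(1)$. The expected length of an epoch is at most
$$M(\ell+N_0+1)+L(t(\theta)+o(1))+\epsilon L\sqrt k=L(t(\theta)+o(1)).$$

Given any guess $\lambda\in\mathrm{Alt}(\theta)$ that reaches Step 2, Step 3 accepts with probability at most
$$\exp\Big(-L\sum_mn_m(\lambda)\big(D_m(\lambda_m,\theta_m)-\epsilon\big)_+\Big)\le\exp\big(-L(\xi(\theta)-k^{-1/2})\big).$$
The epochs are i.i.d. Hence, for large $k$,
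$$\mathbb E_\theta[\tau_k]\le L(t(\theta)+o(1)),\qquad P_{e,k}(\theta)\le2e^{-L(\xi(\theta)-k^{-1/2})}+2^{-L^2}.$$
This proves $S_\pi\le t/\xi$.

For the equivalence, necessity is Theorem 1. Conversely, suppose $T_\xi\le s\xi$. Let $\bar\xi$ be the u.s.c. envelope of the bounded function $\xi$. Since $\mathbf D$ is continuous and $\mathrm{Alt}(\lambda)$ is open, $T_{\bar\xi}=T_\xi\le s\bar\xi$. Apply the first part to $\bar\xi$ with $t=s\bar\xi$. ∎

## Appendix C. Proof of Lemma 2 and Theorem 3

**Proof of Lemma 2.** For Gaussian arms, let $f(u)=(1-u)^2$ and $g(u)=u^2$. In general, let $f(u)=1-u$ and $g(u)=\Gamma u^2$. For $u_m\in[0,1]$, put $z_m=\theta_m+u_m(\lambda_m-\theta_m)\in\Theta$. Then
$$D_m(\lambda_m,z_m)\le f(u_m)D_m(\lambda_m,\theta_m),\qquad D_m(\theta_m,z_m)\le g(u_m)D_m(\lambda_m,\theta_m).$$
These are identities for Gaussian arms. In general they follow from Assumption 2 and the definition of $\Gamma$.

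By the intermediate value theorem, choose $u_m$ with $N_mf(u_m)=U(\theta)g(u_m)=:h_m$. Both $N\cdot\mathbf D(\lambda,z)$ and $U(\theta)\mathbf 1\cdot\mathbf D(\theta,z)$ are then at most $h\cdot\mathbf D(\lambda,\theta)$.

Suppose $h\cdot\mathbf D(\lambda,\theta)<1$. Since $\mathcal X$ is dense, both quantities are below $1$ at some $z'\in\mathcal X$ near $z$. The two certificates force $\mathcal C(\lambda)=\mathcal C(z')=\mathcal C(\theta)$, a contradiction. So $h\cdot\mathbf D(\lambda,\theta)\ge1$.

Finally,
$$h_m=\big(N_mf(u_m)\big)^{1-a}\big(U(\theta)g(u_m)\big)^a\le N_m^{1-a}U(\theta)^a\max_uf(u)^{1-a}g(u)^a .$$
For Gaussian arms, the maximum is at $u=a$ and equals $\kappa_a$. In general it is at $u=2a/(1+a)$ and is at most $(4\Gamma a^2)^a$. ∎

**Proof of Theorem 3.** Let $V_a(\theta)=\min_N\sum_mN_m^{1-a}$ over certificates for $\theta$. If $N$ is a certificate for $\theta$ and $\beta>0$, then $(1+\beta)N$ is a certificate for all nearby instances. So $V_a$ is u.s.c. By Lemma 2, the profile $\xi=1/(\kappa_aU^a)$ has $T_\xi\le V_a$. Theorem 2 gives (1).

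Take a certificate with $|N|=T^*$. By concavity, $V_a\le M^a(T^*)^{1-a}$. Also $U\le T^*$. Therefore
$$\kappa_aU^aV_a\le\kappa_aM^a\,T^*.\tag{3}$$
For Gaussian arms, take $a=1/(1+\sqrt M)$. Then $a\sqrt M=1-a$, so $\kappa_aM^a=(1-a)^2=1/c_M$. In general, take $a=1/(2e\sqrt{\Gamma M})$. Then $\kappa_aM^a=e^{-2a}=1/c_M$.

Now let $a=1/2$ with Gaussian arms. Put $w=N/T^*$ and $b=\max_mw_m$. Since $U\le bT^*$,
$$\frac{S_\pi}{T^*}\le\frac14\sqrt b\sum_m\sqrt{w_m}\le\frac14\Big(b+\sqrt{(M-1)b(1-b)}\Big)\le\frac{1+\sqrt M}8 .$$
If $w$ is uniform on its support, then $\sqrt b\sum_m\sqrt{w_m}=1$. ∎

## Appendix D. Proof of Theorem 4

We first describe the geometry near a regular tie (Lemma 3). We then build a profile adapted to all regular ties at once (Lemma 4). Put $r=(T^*)^{-1/2}$.

**Lemma 3.** *Let $z$ be a regular tie. There are $\sigma>0$ and $v\in\mathbb R^{dM}$ such that the following hold.*

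*(i) As $\theta\to z$ and $y\to0$, we have $F(\theta+yv)=F(\theta)+(1+o(1))y$. The divergences between $\theta$ and $\theta+yv$, in either order and on every arm, are at most $(1+o(1))y^2/\sigma^2$.*

*(ii) $r(\theta)\sim|F(\theta)|/\sigma$ as $\theta\to z$ in $\mathcal X$.*

*(iii) For each $\beta>0$, there are $w\in\mathbb R_+^M$ with $|w|\le1+\beta$ and a ball around $z$ in which $w\cdot\mathbf D(\lambda,\theta)\ge(r(\lambda)+r(\theta))^2$ whenever $\mathcal C(\lambda)\neq\mathcal C(\theta)$.*

*Proof.* Let $g_m=\nabla_{\theta_m}F(z)$ and $I_m=I_m(z_m)$. Put
$$\sigma_m=(2g_m^\top I_m^{-1}g_m)^{1/2},\qquad\sigma=\sum_m\sigma_m,\qquad v_m=\frac{2I_m^{-1}g_m}{\sigma\sigma_m},$$
with $v_m=0$ if $\sigma_m=0$. Then $\sum_mg_m^\top v_m=1$ and $\frac12v_m^\top I_mv_m\le\sigma^{-2}$. This gives (i).

As $\lambda,\theta\to z$, Assumption 3 gives
$$|F(\lambda)-F(\theta)|\le\sum_m(\sigma_m+o(1))\sqrt{D_m(\lambda_m,\theta_m)} .$$
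Fix $\beta'>0$ and put $w_m=\sigma_m/\sigma+\beta'$. Then $\sum_m\sigma_m^2/w_m<\sigma^2$. By Cauchy–Schwarz, in some ball around $z$,
$$(F(\lambda)-F(\theta))^2\le\sigma^2\,w\cdot\mathbf D(\lambda,\theta).\tag{4}$$

It follows that $\sigma^2w/F(\lambda)^2$ is a certificate for $\lambda$ close to $z$. Indeed, alternatives in the ball have the opposite sign of $F$, so (4) applies. For alternatives outside the ball, $w\cdot\mathbf D$ is bounded below, while $F(\lambda)\to0$. Hence $T^*\le(1+M\beta')\sigma^2/F^2$ near $z$.

Conversely, $\lambda-(1+\beta')F(\lambda)v$ is an alternative to $\lambda$. By (i), $T^*\ge(1-o(1))\sigma^2/((1+\beta')F)^2$. Letting $\beta'\to0$ proves (ii). Part (iii) follows from (4) and (ii), using $(1+\beta')w$ with $\beta'$ small. ∎

**Proof of (a).** Let $\theta\to z$ and put $\theta'=\theta-2F(\theta)v$. By Lemma 3, $\theta'\in\mathrm{Alt}(\theta)$ and $T^*(\theta')\sim T^*(\theta)$. All divergences between them are at most $(4+o(1))/T^*(\theta)$. If both slopes are finite, applying (2) in both directions gives
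$$1\le S_\pi(\theta)S_\pi(\theta')\,\|\mathbf D(\theta,\theta')\|_\infty\|\mathbf D(\theta',\theta)\|_\infty.$$
Therefore
$$\frac{S_\pi(\theta)}{T^*(\theta)}\cdot\frac{S_\pi(\theta')}{T^*(\theta')}\ge\frac{1-o(1)}{16},\tag{5}$$
which proves the first claim.

With a fixed budget, (2) gives $S_\pi(\theta)\ge1/\|\mathbf D(\lambda,\theta)\|_\infty$ for every $\lambda\in\mathrm{Alt}(\theta)$. Take $\lambda=\theta-(1+\beta)F(\theta)v$ and let $\beta\to0$.

For an asymptotically optimal algorithm, (2) gives
$$\frac{S_\pi(\theta)}{T^*(\theta)}\ge\frac1{T^*(\lambda)\|\mathbf D(\lambda,\theta)\|_\infty}.$$
Take $\lambda=\theta-\operatorname{sgn}(F(\theta))\sqrt{|F(\theta)|}\,v$. By Lemma 3, the denominator is at most $1+o(1)$. ∎

**Lemma 4.** *Let $0<c<4$, and let $W$ be an open set containing all regular ties. There is a continuous $\chi:\mathcal X\to(0,\infty]$, infinite outside $W$, with $\chi=O(r)$ near each regular tie. There is also a finite u.s.c. function $\tilde t\ge T_{\min(1,\chi)}$ such that*
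$$\tilde t\le\frac{\chi T^*}c\ \text{ on }\mathcal X,\qquad\limsup_{\lambda\to z}\frac{\tilde t}{\chi T^*}\le\frac14\ \text{ at every regular tie }z.$$

*Proof.* Choose $\beta\in(0,1/2)$ so small that
$$\frac{1+\beta}{4(1-\sqrt2\beta)}+\frac{2M\beta^2}\gamma\le\frac1c .$$
For each regular tie $z$, take a ball $B(z,\rho_z)\subset W$ as in Lemma 3(iii), with $\rho_z\le1$. Define
$$\varphi(\theta)=\beta^2\sup_z\,(\rho_z-\|\theta-z\|)_+,\qquad\chi=r/\varphi,\qquad\tilde\xi=\min(1,\chi).$$
The function $\varphi$ is bounded, $\beta^2$-Lipschitz and positive at every regular tie.

If $\chi(\lambda)\ge4$, then $T_{\tilde\xi}\le T^*\le\chi T^*/c$ at $\lambda$. Now suppose $\chi(\lambda)<4$. Below, $r,\varphi,\chi$ without an argument are evaluated at $\lambda$. Put $\rho=\chi^{1/4}\varphi/\beta$. Since $\rho<\varphi/\beta^2$, the ball $B(\lambda,\rho)$ lies in some $B(z,\rho_z)$. Let $w$ be the corresponding vector from Lemma 3(iii).

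For an alternative $\theta$ in $B(\lambda,\rho)$, we have $\varphi(\theta)\ge(1-\beta\chi^{1/4})\varphi$ and $r(\theta)\ge\tilde\xi(\theta)\varphi(\theta)$. Hence
$$w\cdot\mathbf D(\lambda,\theta)\ge4r\,r(\theta)\ge4r\varphi\,(1-\beta\chi^{1/4})\,\tilde\xi(\theta).$$
For an alternative outside this ball, $\mathbf 1\cdot\mathbf D(\lambda,\theta)\ge\gamma\rho^2\ge\gamma\rho^2\tilde\xi(\theta)$. So the vector
$$\frac{w}{4r\varphi(1-\beta\chi^{1/4})}+\frac{\mathbf 1}{\gamma\rho^2}$$
is feasible for $T_{\tilde\xi}(\lambda)$. Since $\chi T^*(\lambda)=1/(r\varphi)$,
$$\frac{T_{\tilde\xi}(\lambda)}{\chi T^*(\lambda)}\le\frac{|w|}{4(1-\beta\chi^{1/4})}+\frac{M\beta^2\chi^{1/2}}\gamma\le\frac1c .$$

As $\lambda$ tends to a regular tie, $\chi\to0$ and $\rho\to0$. Lemma 3(iii) at that tie then allows $|w|\to1$, so the middle expression tends to $1/4$. Let $\tilde t$ be the u.s.c. envelope of $T_{\tilde\xi}$. It is at most $T^*$, and both bounds pass to it because $\chi T^*$ is continuous. ∎

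**Proof of (b) and (c).** Suppose we have a profile $\xi_0\le1$ and a u.s.c. function $t_0\ge T_{\xi_0}$ such that

- $t_0/\xi_0\ge T^*/c$ on $W\cap\mathcal X$, for some $c<4$ and some $W$ as in Lemma 4;
- $\xi_0/r\to\infty$ at every regular tie.

Put $\xi=\min(\xi_0,\chi)$ and $t=\min(t_0,\tilde t)$. By monotonicity, $T_\xi\le t$. Where $\xi=\xi_0$, we have $t/\xi\le t_0/\xi_0$. Where $\xi=\chi$, the instance lies in $W$, and $t/\xi\le T^*/c\le t_0/\xi_0$. Near each regular tie, $\xi=\chi$.

Theorem 2 therefore gives an algorithm with slope at most $t_0/\xi_0$ everywhere, and with $\limsup S/T^*\le1/4$ at each regular tie. By (5), the limit exists and equals $1/4$. It remains to supply $\xi_0$ and $t_0$.

For (b), take $a<1/2$ as in Theorem 3. Put $\xi_0=\alpha U^{-a}$, with $\alpha>0$ small enough that $\xi_0\le1$, and put $t_0=\xi_0T^*/c_M$. Lemma 2 and (3) give $T_{\xi_0}\le t_0$. Also $c_M<4$ and $\xi_0\ge\alpha r^{2a}$, so both conditions hold.

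For (c), note that $S_\pi\le T^*$. Let $n(\lambda)$ be a limit point of $\mathbb E_\lambda[\mathbf N_k]/\log(1/\delta_k)$, so that $|n(\lambda)|=T^*(\lambda)$. By (2), $S_\pi>0$ and $n(\lambda)\cdot\mathbf D(\lambda,\theta)\ge T^*(\theta)/S_\pi(\theta)$ on $\mathrm{Alt}(\lambda)$. Thus $T^*/S_\pi$ is a bounded profile. For small $\alpha$, put $\xi_0=\alpha T^*/S_\pi\in[\alpha,1]$ and $t_0=\alpha T^*$. Then $T_{\xi_0}\le t_0$ and $t_0/\xi_0=S_\pi$. By (a), the first condition holds with $c=2$ for a suitable $W$. The second holds because $r\to0$. ∎

## Appendix E. Proof of Theorem 5

We may assume that $M$ is large. Put $\epsilon=M^{-1/3}$ and $q=1+\epsilon$, and fix an odd integer $J\in[\sqrt M,\sqrt M+2]$. We construct instances in $\mathbb R^d$ and then shrink and translate them into $\Theta$. This multiplies all divergences by one constant, which cancels below. Certificates valid on $\mathbb R^d$ remain valid on $\Theta$.

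**The instances.** All means lie on one line. With $B=100q^J$, put two *anchor* arms at $\pm B$, and put $K-2$ *remote* arms at $10B,20B,\dots$. The other $M-K$ arms are *inner*.

An instance has *type* $j\in\{0,\dots,J\}$ if $j+1$ inner arms sit at $1,-q,\dots,(-q)^j$ and the other inner arms sit at $0$. SLINK joins the inner arms to the anchor of sign $(-1)^j$ and leaves all other arms single. So the answer alternates with $j$.

**Their characteristic time.** Rescale a type-$j$ instance by $(-q)^{-j}$. The outermost inner arm is now at $1$, and the anchors are at $\pm B'$ with $B'\ge100$. Assign a radius to each arm:

- $\rho=\epsilon/16$ to the outermost inner arm and to both anchors;
- $1+y-4\rho$ to any other inner arm, where $y$ is its position;
- $1$ to each remote arm.

Since $1+y\ge1-1/q\ge\epsilon/2$, the second radius is at least $(1+y)/2$.

Move each arm by at most its radius, in any direction. The positive anchor stays within $B'-1+2\rho$ of the inner arms. The negative anchor stays at distance at least $B'-1+3\rho$ from all of them. The inner arms stay within $3$ of the origin, and the remote arms stay isolated. So the answer is unchanged, and $N_m=2/(\text{radius of }m)^2$ is a certificate.

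The arms at $0$ contribute at most $2M(1+O(\epsilon))$ to $|N|$. The arm at $(-q)^{-i}$, $i\ge1$, contributes at most $8(1-q^{-i})^{-2}\le8(1+1/(i\epsilon))^2$. In total, the arms not at $0$ contribute $O(K+J+\epsilon^{-2})=O(\epsilon M)$. Undoing the rescaling, every type-$j$ instance has
$$T^*\le2M(1+O(\epsilon))\,q^{-2j}.\tag{6}$$

**The cycle.** Suppose $S_\pi\le T^*/c$ everywhere. By Theorem 1, $T_\xi\le\xi T^*/c$ for some profile $\xi$. Start from any $\theta^0$ of type $0$.

Given $\theta^j$ with $j<J$, at least $M(1-O(\epsilon))$ arms sit at $0$. Moving any one of them to $(-q)^{j+1}$ gives an alternative of type $j+1$. It differs from $\theta^j$ on that arm only, with divergence $q^{2j+2}/2$. Among these alternatives, let $\theta^{j+1}$ minimize $\xi$. Summing their constraints gives
$$T_\xi(\theta^j)\ge2M(1-O(\epsilon))\,q^{-2j-2}\,\xi(\theta^{j+1}).$$
Together with (6), this yields $\xi(\theta^{j+1})\le(1+O(\epsilon))\,\xi(\theta^j)/c$.

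Since $J$ is odd, $\theta^0\in\mathrm{Alt}(\theta^J)$. Moreover $\|\mathbf D(\theta^J,\theta^0)\|_\infty\le q^{2J}/2$. Hence
$$\xi(\theta^0)\le T_\xi(\theta^J)\,q^{2J}/2\le M(1+O(\epsilon))\,\xi(\theta^J)/c .$$
Multiplying around the cycle gives $c\le(1+O(\epsilon))M^{1/(J+1)}=1+O(M^{-1/3})$. ∎

## Appendix F. Proof of Theorem 6

For $\lambda\in\mathcal X$, let $R=R(\lambda)$ be $d_{\rm INTER}$, and let $b$ be the largest cluster diameter. We first prove the two lower bounds quoted in Section V.

**The promised model.** Let $\theta\in\mathcal S$, and move arm $m$ to the nearest different mean. If $m$ was alone in its cluster, also split one arm off a larger cluster by an arbitrarily small distance. The result is an alternative in $\mathcal S$. By Lemma 1 of [7], a $\delta$-PC algorithm samples $m$ at least $(2-o(1))\Delta_m^{-2}\log(1/\delta)$ times in expectation. Summing over $m$ gives the first bound.

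**The general model.** We claim that
$$T^*(\lambda)\ge\frac{2M}{K(b+3R)^2}.\tag{7}$$
Let $m$ be an arm that is not alone in its cluster. If an arm of another cluster lies within $b+3R$ of $\lambda_m$, move $m$ onto that arm. The old partition then has $d_{\rm INTER}=0$ and $d_{\rm INTRA}\ge R$.

Otherwise, move $m$ by $b+2R$ towards an arm of another cluster. It stays in $\Theta$ by convexity. The closest pair between clusters does not involve $m$, so the old partition has $d_{\rm INTER}\le R$ and $d_{\rm INTRA}\ge2R$.

In both cases the moved instance is a limit of alternatives. So every certificate has $N_m\ge2/(b+3R)^2$. There are at least $M-K+1\ge M/K$ such arms, which proves (7). On $\mathcal S$ we have $b=0$ and $R=\min_m\Delta_m$, which gives the second bound.

**Ruling out $\mathcal S$.** For $\theta\in\mathcal S$, put $A(\theta)=M/(R(\theta)^2H(\theta))$. Note that $A\le M$.

**Claim.** *For every $\lambda\in\mathcal X$ there is $n$ with $|n|\le C_1K^4T^*(\lambda)$ and $n\cdot\mathbf D(\lambda,\theta)\ge A(\theta)$ for all $\theta\in\mathcal S\cap\mathrm{Alt}(\lambda)$. Here $C_1$ is an absolute constant.*

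*Case 1: $b\ge R/10$.* We find $K+1$ arms at mutual distances at least $s=(b+3R)/(16K)$.

- If $b\le2KR$, take the two ends of a longest diameter and one arm from each other cluster. Their distances are at least $\min(b,R)\ge s$.
- If $b>2KR$, use that the widest cluster is connected by steps shorter than $R$. For each $j=0,\dots,K$, it contains an arm whose distance from one end of its diameter lies in $[jb/K-R,\,jb/K]$. These arms are at least $b/K-R\ge s$ apart.

Put $n_m=4M/s^2$ on these arms and zero elsewhere. In any $\theta\in\mathcal S$, two of them have the same mean, so their divergences sum to at least $s^2/4$. Hence $n\cdot\mathbf D(\lambda,\theta)\ge M\ge A(\theta)$. By (7), $|n|=O(K^4T^*(\lambda))$.

*Case 2: $b<R/10$.* Let cluster $i$ have size $M_i$, and choose a representative arm $p_i$ in it. Give each arm of cluster $i$ weight $12M/(R^2M_i)$. Give each representative an additional $200M/R^2$. By (7), $|n|=O(K^2T^*(\lambda))$.

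Let $\theta\in\mathcal S\cap\mathrm{Alt}(\lambda)$. If $\|\theta_{p_i}-\lambda_{p_i}\|\ge R/10$ for some $i$, then $n\cdot\mathbf D(\lambda,\theta)\ge M\ge A(\theta)$.

Otherwise the points $\theta_{p_i}$ are at least $0.8R$ apart. They are therefore the $K$ means of $\theta$, and $R(\theta)\ge0.8R$. Since the answers differ, some cluster $i$ of $\lambda$ contains exactly $j$ arms with $\theta_m\ne\theta_{p_i}$, where $1\le j\le M_i-1$. Let $\Delta=\Delta_{p_i}(\theta)\ge0.8R$. Each of these arms satisfies $\|\theta_m-\lambda_m\|\ge\Delta-0.2R\ge3\Delta/4$. Therefore
$$n\cdot\mathbf D(\lambda,\theta)\ge\frac{27}8\cdot\frac{jM\Delta^2}{R^2M_i}.$$
On the other hand, $H(\theta)\ge(M_i-j)/\Delta^2$ and $j(M_i-j)\ge M_i/2$. So
$$A(\theta)\le\frac{M\Delta^2}{0.64R^2(M_i-j)}\le\frac{25}8\cdot\frac{jM\Delta^2}{R^2M_i}.$$
This proves the Claim.

**The profile.** Let $\xi=\max\{1,\zeta A/(C_1K^4)\}$ on $\mathcal S$, and let $\xi=1$ elsewhere. Adding $\zeta n/(C_1K^4)$ to an optimal certificate shows that $T_\xi\le(1+\zeta)T^*$. Since $T^*$ is continuous, Theorem 2 gives an algorithm with
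$$S_\pi\le(1+\zeta)T^*/\xi\le(1+\zeta)T^* .$$
For $\theta\in\mathcal S$, moving every arm by less than $R/4$ preserves the partition. Hence $T^*(\theta)\le32M/R^2$, and
$$S_\pi(\theta)\le\frac{64M}{R^2}\cdot\frac{C_1K^4}{\zeta A(\theta)}=\frac{64C_1K^4}{\zeta}\,H(\theta).\qquad∎$$
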